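# Tasks versus Samples in Meta-Learning: Minimax Rates for Learning a Task Environment over a VC Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner sees its *task environment* only through $N$ data sets of $M$ samples each. This paper determines how these two resources trade off when the tasks are classifiers in a class of VC dimension $d$. For every $M\ge d$, and up to a factor $N^{o(1)}$, the worst-case minimax risk of estimating an $\alpha$-Hölder environment in total variation is
$$(NM^{2d})^{-\alpha/(3d+2\alpha)}+N^{-\alpha/(d+2\alpha)}.$$
For arbitrary environments, the risk in Wasserstein distance is
$$(NM^{2d})^{-1/(3d)}+N^{-1/\max\{d,2\}}.$$
Thus, until the second term takes over, multiplying the number of samples per task by $r$ is worth multiplying the number of tasks by $r^{2d}$. The case $M=d$ of the first rate answers a question of Yang, Hanneke and Carbonell. The upper bounds rest on an interpolation theorem for VC classes that controls both the total size of the coefficients and how much they concentrate on one monomial. A threshold example gives the matching lower bounds.

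## I. Introduction

In meta-learning, tasks are drawn from a distribution, called the task environment, and data from earlier tasks is used to prepare for new ones [1]. Knowing the environment would let a meta-learner evaluate any base learner. It would also let it measure the shift between a source environment and a target environment.

The environment, however, is not observed. In their analysis of transfer meta-learning, Jose, Simeone and Durisi [2] compare environments through the marginal law $P_{Z^M}$ of a single $M$-sample data set. They split the error into a within-task part and an environment-level part, and control each by a change of measure.

For the same marginal law, we study an inverse problem that [2] does not consider: *how accurately do $N$ draws from $P_{Z^M}$ determine the environment?* We use the short data sets to simulate a learner that sees $K\gg M$ samples per task. The within-task error is then about $1/K$, or $K^{-\alpha}$ for densities. The main work is to show that the environment-level error is about $K^{d/2}(K/M)^d/\sqrt N$.

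### A. Related Work

Yang, Hanneke and Carbonell [3] showed that $d$ samples per task identify a prior over a class of VC dimension $d$, and that fewer may not. In [4], the closest work to ours, they studied $\alpha$-Hölder priors with $M=d$. They gave the bounds
$$\tilde O\Big(N^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2(d+1))}}\Big)\qquad\text{and}\qquad \Omega\Big(N^{-\frac{\alpha}{2(d+\alpha)}}\Big),$$
and left their tightness open. They also asked how the rates improve for $M>d$, noting only the limit $N^{-\alpha/(d+2\alpha)}$ set by fully observed tasks.

The number of samples per task needed to select a representation or a hypothesis class is studied in [5], [6]. For thresholds on a line with $M=1$, our problem is estimation from current status data, for which the rates are known [7], [8]. Wasserstein rates under direct observation are given in [9].

Every function on a class of VC dimension $d$ is a polynomial of degree $d$ [10], but this fact does not bound the coefficients. Isolating a vector by a short pattern and subtracting the other vectors that match it is the partial identification method of Wigderson and Yehudayoff [11]; see also [12]. Goaoc et al. [13] use random orders to shorten inclusion–exclusion formulas. We borrow both ideas, although the quasi-polynomial bounds of [11], [13] do not suffice here. We also use order shattering [14], a greedy step modelled on the good sets of [15], and inverse-probability weighting [16].

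### B. Main Contributions

1. We prove a stable interpolation theorem for VC classes (Theorem III.1), and use it to simulate $K$-sample tasks from $M$-sample tasks (Theorem III.2).
2. We derive upper bounds for all $M\ge d$, both for Hölder environments and for arbitrary ones (Theorems IV.1 and IV.2).
3. We prove lower bounds with the same exponents (Theorem V.1). At $M=d$, both bounds of [4] are improved.

### C. Notation

We write $[K]=\{1,\dots,K\}$, and intervals of positions contain only integers. The set of positions at which two vectors differ is $\Delta(h,h')$. The first $j$ coordinates of $h$ are denoted $h|j$. For a set $Q$ of positions, let
$$w_j(Q)=\prod_{a\in Q}\frac ja .$$
Constants and $o(1)$ terms may depend on $d$ and the smoothness parameters. They never depend on $M$, the class, or the distributions.

## II. Problem Formulation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. Let $P_X$ be an input distribution, and set $\rho(h,h')=P_X(h\ne h')$. We make the usual measurability assumptions: evaluation is jointly measurable, and every hypothesis is a pointwise limit from a fixed countable subclass.

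An environment is a distribution $\pi$ on $\mathcal H$. Each of $N$ independent tasks draws $H\sim\pi$ and reveals $M$ i.i.d. inputs labelled by $H$. As in [4], the estimator may depend on $\mathcal H$ and $P_X$. It may also be randomized.

In the *smooth setting* of [4], $\pi$ has a density $f$ with respect to a known probability measure $\pi_0$, and
$$|f(h)-f(h')|\le L_0\,\rho(h,h')^\alpha ,$$
with $L_0>0$ and $\alpha\in(0,1]$. The loss is total variation.

In the *unrestricted setting*, $\pi$ is arbitrary. The loss is the Wasserstein distance $\mathcal W(\pi,\pi')=\sup_g\int g\,d(\pi-\pi')$, where $g$ ranges over functions that are 1-Lipschitz for $\rho$.

Let $\mathcal R_{\rm TV}(N,M)$ and $\mathcal R_{\mathcal W}(N,M)$ be the two minimax risks, maximized over $\mathcal H$, $P_X$ and, in the first case, $\pi_0$.

## III. Simulating Long Tasks with Short Ones

### A. Standard Facts and Regularity

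We use three facts about VC dimension at most $d$.

- **(F1)** There are at most $(k+1)^d$ traces on $k$ points (Sauer's lemma).
- **(F2)** Any set $V$ of traces contains at most $d|V|$ pairs at Hamming distance one [17].
- **(F3)** A family of sets, each of probability above $\eta$, is hit by a set whose size depends only on $d$ and $\eta$. Moreover, for $K\le N$, with probability at least $1-1/N$, all hypotheses that agree on $K$ i.i.d. inputs are within distance $\eta_K=C_d\ln N/K$ of each other [18], [19].

Let $\mathcal C\subseteq\{0,1\}^K$ have VC dimension at most $d$, where $K$ is a power of two. A *level* is a power of two in $[K]$. A *cell of level $j$* is a prefix $B=h|j$ with $h\in\mathcal C$. For each cell, fix an extension $z_B\in\mathcal C$.

Put $t=\lceil64(d+1)^2\ln K\rceil$. Let $\mathcal Z$ be the family of sets
$$\Big\{a:\ \#\{s:h_s(a)\ne z(a)\}\ge \tfrac{t}{4(d+1)}\Big\},\qquad z,h_1,\dots,h_t\in\mathcal C .$$
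It contains every $\Delta(h,h')$ with $h,h'\in\mathcal C$. Let $\lambda=C_d\ln^3K$, for a sufficiently large $C_d$.

**Definition III.1.** The class $\mathcal C$ is *regular* if $\sum_{a\in Z}1/a\le\lambda/\min Z$ for every nonempty $Z\in\mathcal Z$.

**Lemma III.1.** For large $K$, the trace of $\mathcal H$ on $K$ i.i.d. inputs is regular with probability at least $7/8$.

*Proof:* See Appendix A.

### B. Stable Interpolation

**Theorem III.1.** Let $\epsilon>0$ and $K\ge K_0(d,\epsilon)$. Let $\mathcal C$ be regular, and let $J$ be a level. There are coefficients $c_u(Q)$, indexed by $u\in\mathcal C$ and $Q\subseteq(J,K]$ with $|Q|\le d$, such that for all $u,h\in\mathcal C$,
$$\mathbb 1[h=u]=\mathbb 1[h|J=u|J]\sum_Qc_u(Q)\,\mathbb 1[Q\subseteq\Delta(h,z_{u|J})]. \tag{1}$$
They satisfy
$$\sum_{u,Q}|c_u(Q)|\le K^{d+\epsilon}, \tag{2}$$
and, for every cell $B$ of level $J$ and every $Q$,
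$$\sum_{u:\,u|J=B}|c_u(Q)|\le K^{\epsilon}\,(K/J)^{2d}\,w_J(Q)^2. \tag{3}$$

*Proof:* See Appendices B–D.

Bound (2) says that the total coefficient mass is essentially no larger than Sauer's bound on the number of vectors. Bound (3) governs the dependence on $M$. With $J\approx M$, one factor $w_J(Q)$ pays for the probability that a task reveals the labels at $Q$. The other makes the sum over $Q\subseteq\Delta(h,z_B)$ polylogarithmic.

### C. The Simulation Bound

Define
$$\sigma(K)=K^{d/2}\max\{1,K/M\}^d/\sqrt N .$$

**Theorem III.2.** Let $M\ge d$, let $K\le N$ be a large power of two, and let $X\sim P_X^K$. Let $\nu$ be a $\sigma$-finite measure. For each $x\in\mathcal X^K$ and each trace $u$ on $x$, let $\varphi_{x,u}\in L^1(\nu)$ be jointly measurable, with norm at most $b$.

There are an estimator $\hat F$ and weights $\omega_v(x)\in[0,2]$, neither depending on $\pi$, with the following properties:

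- $\mathbb E\,\omega_v(X)=1$ for almost every $v$.
- $\omega_v(x)=0$ unless all hypotheses that agree on $x$ are within distance $\eta_K$.
- For every $\pi$, with $H\sim\pi$ independent of $X$,
$$\mathbb E\|\hat F-\bar F\|_1\le b\,K^{o(1)}\sigma(K),\qquad \bar F(v)=\mathbb E\big[\omega_v(X)\varphi_{X,H(X)}(v)\big]. \tag{4}$$

*Proof:* See Appendix E.

Here $\varphi_{x,u}$ is the output of a learner that sees $K$ labelled samples. The weight $\omega_v$ is a likelihood ratio. It changes the measure of the inputs so as to avoid those on which coordinate $v$ has large coefficients.

## IV. Upper Bounds on the Minimax Risk

**Theorem IV.1.** Uniformly over $M\ge d$,
$$\mathcal R_{\rm TV}(N,M)\le N^{o(1)}\Big[(NM^{2d})^{-\frac{\alpha}{3d+2\alpha}}+N^{-\frac{\alpha}{d+2\alpha}}\Big].$$

**Theorem IV.2.** Uniformly over $M\ge d$,
$$\mathcal R_{\mathcal W}(N,M)\le N^{o(1)}\Big[(NM^{2d})^{-\frac1{3d}}+N^{-\frac1{\max\{d,2\}}}\Big].$$

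*Proof:* See Appendix F.

In each bound, the first term is the price of seeing only $M$ samples per task. The second would remain if the tasks were fully observed. In the smooth setting, the two terms meet at $M=N^{1/(d+2\alpha)}$.

*Remark IV.1.* The expected test error of any base learner trained on $m$ samples is $(m+1)$-Lipschitz in the task. Indeed, $h$ and $h'$ label $m+1$ random inputs differently with probability at most $(m+1)\rho(h,h')$. Theorem IV.2 therefore estimates the meta-generalization losses of all such learners at once, within $m+1$ times its bound. Applied to two environments, it also estimates the Wasserstein shift between them.

## V. Example

Let $\mathcal X=[d]\times[0,1]$ with $P_X$ uniform, and consider the classifiers
$$h_\theta(i,x)=\mathbb 1[x\le\theta_i],\qquad\theta\in[0,1]^d .$$
This class has VC dimension $d$, and $\rho(h_\theta,h_{\theta'})=\|\theta-\theta'\|_1/d$. Let $\pi_0$ be uniform.

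**Theorem V.1.** For this class, all $M\ge1$ and all $N\ge3$, the minimax risks in the smooth and unrestricted settings are at least
$$c\Big[(NM^{2d}\ln^dN)^{-\frac{\alpha}{3d+2\alpha}}+N^{-\frac{\alpha}{d+2\alpha}}\Big]$$
and
$$c\Big[(NM^{2d}\ln^dN)^{-\frac1{3d}}+N^{-\frac1{\max\{d,2\}}}\Big],$$
respectively, for a constant $c>0$.

*Proof:* See Appendix G.

The proof bounds the divergence $D(P_{Z^M}\|P'_{Z^M})$ used in [2] for two environments that differ on a small cube. Together with Section IV, it establishes both rates in the abstract.

## VI. Conclusions

We determined the minimax exponents for learning a task environment over a VC class, for every number $M\ge d$ of samples per task. Below saturation, the effective sample size is $NM^{2d}$. The estimators assume noiseless labels and a known input distribution, and we make no claim about their running time. It remains open whether the factor $N^{o(1)}$ can be made polylogarithmic.

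## Appendix A: Proof of Lemma III.1

Condition on the unordered sample, so that its order is uniformly random. By (F1), $|\mathcal Z|\le e^{O(\ln^2K)}$.

A set $Z$ of density $p$ misses $[i]$ with probability at most $e^{-pi}$. By Chernoff's bound, $|Z\cap[i]|\ge6pi+s$ has probability at most $2^{-s}$.

Take $s=C_d\ln^2K$. With probability at least $7/8$, all nonempty $Z$ and all $i$ satisfy
$$p\min Z\le s+1,\qquad |Z\cap[i]|\le6pi+s .$$
For $i\ge\min Z$, the block $[i,2i)$ then contributes at most $12p+s/i\le13(s+1)/\min Z$ to $\sum_{a\in Z}1/a$. At most $1+\log_2K$ such blocks cover $Z$. ∎

## Appendix B: Patterns, Pins and Free Sets

In Appendices B–E, $\lesssim$ hides a factor $K^{o(1)}$.

A *literal* prescribes the value at one position. A *pattern* $p$ is a set of literals at distinct positions, and $[p]$ is its indicator on $\mathcal C$. A pattern above the level of a cell $B$ is *aligned at $B$* if each of its literals disagrees with $z_B$. We identify an aligned pattern with its set of positions.

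A set $Z\subseteq(j,K]$ is *light at level $j$* if $\sum_{a\in Z}j/a\le\lambda$. By regularity, every member of $\mathcal Z$ that avoids $[j]$ is light at level $j$.

**Lemma B.1.** The indicator $[p]$ is a linear combination of patterns that each use at most $2d$ positions of $p$, with total absolute coefficient at most $4^d(|p|+1)^{2d}$.

*Proof:* Let $\mu$ be a signed measure on $\mathcal C$, with marginal $\mu_I$ on a set $I$ of positions. Deleting a coordinate merges traces $y,y'$ at distance one. Each merge lowers the $\ell_1$ norm by at most $2\min\{|\mu_I(y)|,|\mu_I(y')|\}$. Applying (F2) to the superlevel sets of $|\mu_I|$ shows that these losses, summed over all coordinates, are at most $2d\|\mu_I\|_1$.

Hence some deletion keeps a fraction $1-2d/|I|$ of the norm. If $|p|>2d$, iterating down to $2d$ positions gives
$$|\mu(p)|\le\binom{|p|}{2d}4^d\max_{p'}|\mu(p')|,$$
where $p'$ ranges over the shorter patterns. Linear programming duality gives the claim. ∎

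**Lemma B.2** (cf. [14]). Let $V\subseteq\{0,1\}^j$ and $z\in\{0,1\}^j$. There is an injection that sends each $B\in V$ to a subset of $\Delta(B,z)$ shattered by $V$.

We call the literals of $B$ on this subset its *pins in $V$ relative to $z$*.

*Proof:* Induct on $j$. Let $V'$ be the projection to $[j-1]$, and let $V''$ be the set of prefixes with two extensions. If the prefix of $B$ lies in $V''$ and $B_j\ne z_j$, use its set for $V''$ together with $j$. Otherwise use its set for $V'$. ∎

Set $\theta_{d+1}=d+1$. For $r=d,\dots,0$, choose an integer $\theta_r>\theta_{r+1}$ at least as large as the hitting-set size in (F3) for $\eta=1/(8(d+1)\theta_{r+1})$.

Let $B$ be a cell of level $j$, and let $m$ be a pattern above $j$ with $|m|\le d+1$. We say that $m$ is *excluded at $B$* if some set of at most $\theta_{|m|}$ literals of $B$ is, together with $m$, satisfied by no member of $\mathcal C$. Fix one such set, and call it the *certificate* of $m$. A set of positions above $j$ is *free at $B$* if none of its subsets carries an excluded pattern.

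**Lemma B.3.**

(a) A free set has at most $d$ elements. A set $Q\subseteq(j,K]$ is free at no more than $(j+1)^{d-|Q|}$ cells of level $j$.

(b) Let $B'$ be a cell of level at most $j$. Let $V$ consist of the level-$j$ cells that extend $B'$ and at which $Q$ is free. If $V$ is nonempty and shatters $I$, then $Q\cup I$ is free at $B'$.

(c) Let $B$ have level $j$, let $m$ be non-excluded at $B$ with $|m|\le d$, and let $z\in\mathcal C$ extend $B$. There is a set $Z(B,m,z)$, light at level $j$, that meets every set $I$ of further positions for which $m\cup z|_I$ is excluded at $B$.

*Proof:* (a) Any $d+1$ positions carry a pattern missing from $\mathcal C$. If the cells at which $Q$ is free shatter a set $I$ with $|I|\le d+1$, then $\mathcal C$ shatters $Q\cup I$. These cells therefore have VC dimension at most $d-|Q|$, and (F1) applies.

(b) Suppose that $m_0\cup m_1$ is excluded at $B'$, with $m_0$ inside $Q$ and $m_1$ inside $I$. Choose $B\in V$ that agrees with $m_1$. Adding $m_1$ to the certificate excludes $m_0$ at $B$, since the $\theta_r$ strictly decrease. This is a contradiction.

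(c) By (F3) and the minimax theorem, there is a random $h\in\mathcal C$ satisfying $m$ such that
$$\Pr(h_i\ne B_i)\le \frac1{8(d+1)\theta_{|m|+1}}\qquad\text{for all } i\le j .$$
Otherwise $\theta_{|m|}$ positions would hit $\Delta(h|j,B)$ for every $h$ satisfying $m$, and $m$ would be excluded.

Define $Z(B,m,z)=\{a:\Pr(h_a\ne z_a)\ge1/(2d+2)\}$. Apply Hoeffding's inequality to $t$ independent copies of $h$, with a union bound over positions. This shows that the set lies in a member of $\mathcal Z$ that avoids $[j]$, so it is light.

If $m\cup z|_I$ is excluded, then $h$ satisfies its certificate with probability at least $1/2$. On that event, $h$ differs from $z$ somewhere on $I$. Since $|I|\le d+1$, the set $I$ meets $Z(B,m,z)$. ∎

**Reductions.** Let $m$ be a minimal excluded pattern at a cell $B$ of level $j$. Let $p$ be a pattern whose positions include those of $m$, and let $I$ be the set on which they disagree. Expanding the indicator of $p$ with its values on $I$ reversed gives
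$$[p]=\sum_{\emptyset\ne I'\subseteq I}(-1)^{|I'|+1}[p\setminus I'] \tag{5}$$
on all vectors that satisfy the certificate of $m$.

Suppose that $m$ agrees on $I$ with an extension $z$ of $B$. Given $B$, $z$ and $m\setminus I'$, Lemma B.3(c) lets us recover $I'$ one element at a time, each from a light set. Thus the possible sets $I'$ satisfy
$$\sum w_j(I')\le(d+1)\lambda^{d+1}. \tag{6}$$

## Appendix C: A Labelling Procedure

The following procedure encodes a cell and a set of flipped positions by a short aligned pattern, called the *label*. Its input consists of:

- levels $j\ge j'$ and a cell $B$ of level $j$;
- disjoint sets $S,A\subseteq(j,K]$ whose union is free at $B$;
- a set of *flips* $F\subseteq(j',j]$.

The label starts as the aligned pattern $A$, at level $j$. All choices follow fixed rules.

**Moving from level $q$ to level $q'\le q$.** Put $z'=z_{B|q'}$. If a literal of the label at position $a$ agrees with $z'$, its *exit level* is the largest level $r\in(q',q]$ with $z_{B|r}(a)\ne z_{B|(r/2)}(a)$. This level exists because the label is aligned at $B|q$.

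Visit the exit levels in decreasing order, and then $q'$. To *descend* from $r$ to $r'$, let $V$ consist of the level-$r$ cells that extend $B|r'$ and at which $S$ together with the label's positions is free. Add to the label the pins of $B|r$ in $V$ relative to $z'$. On reaching an exit level, delete the literals that exit there.

After the move, the label is aligned at $B|q'$. Its union with $S$ is free there, by Lemma B.3(b).

**Handling a flip $f$.** Move to the largest level $q<f$. If $f$ is now a position of the label, the run is *void*. Otherwise, insert the literal $(f,1-B_f)$ if it disagrees with $z_{B|q}$.

While the union of $S$ and the label is not free at $B|q$, take a minimal excluded pattern $m$ inside it. If $m$ disagrees with some literal of the label, delete one such literal. Otherwise the run *fails*.

A run handles the flips in decreasing order, moves to $j'$, and outputs its label $A'$.

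After an initial segment of flips, the *requests* of the run are the pins used by a move to each lower level. If the run has just failed, they are instead the certificate of $m$. There are $O(\ln K)$ requests, and each is a literal of $B$ at or below the current level.

**Lemma C.1.** Fix $j,j',S,B',A'$, a set $I$, and $G=O(\sqrt{\ln K})$. Consider the successful inputs $(B,A,F)$ with $|F|\le G$, $B|j'=B'$, output $A'$, and $I\subseteq A\setminus A'$. Then
$$\sum_{(B,A,F)} w_j(A)\lesssim(j/j')^{d-|S|}\,w_{j'}(A')\,w_j(I). \tag{7}$$

*Proof:* A run has $O(G+1)$ elementary steps. Fix their kinds and levels, and the steps that delete the elements of $I$. There are $(\ln K)^{O(G+1)}=K^{o(1)}$ such choices.

A state consists of the current cell and the label's set of positions $Q$. At level $r$, give it the value $r^{-(d-|S|)}w_r(Q)$. For each step, we compare the total value of the possible previous states with the value of the next state.

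- *Descent.* The new pins are the positions in $(r',r]$. The other positions determine $V$, so the previous state is unique. Its value is no larger, since the new label has at most $d-|S|$ positions and the pins lie in $[r]$.
- *Deletion at exit level $r$.* The deleted position lies in $\Delta(z_{B|r},z_{B|(r/2)})$. The factor is at most $2\lambda$.
- *Deletion after a flip.* The deleted position $a$ lies in $Z(B|q,m\setminus\{a\},z_{B|q})$, and there are $O(1)$ choices for $m\setminus\{a\}$. The factor is $O(\lambda)$.
- *Deletion of a prescribed $a\in I$.* The factor is at most $j/a$.
- *Insertion.* The inserted position is one of at most $d+1$, and lies in $(q,2q]$. The factor is $O(1)$.

Flips that are not inserted affect the states only through their levels. Once $B$ is known, each lies in $\Delta(B,z_{B|q})\cap(q,2q]$, which has at most $2\lambda$ elements. Multiplying all these factors proves (7). ∎

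## Appendix D: Proof of Theorem III.1

Fix a large integer $L$, and put $n=L^2$ and $\Lambda=2K^{1/n}$. Choose levels $K=j_0\ge\dots\ge j_n=J$ with consecutive ratios at most $\Lambda$. Hidden factors may depend on $L$. The exponent $C$ below depends only on $d$.

We first write each $\mathbb 1[h=u]$ as a signed sum of few short patterns. We then rewrite those patterns, one range of positions at a time.

### 1) An inclusion–exclusion tree

For each $u\in\mathcal C$, we build a tree whose nodes are pairs $(u,F)$ with $F\subseteq(J,K]$. The root has $F=\emptyset$, and we set $\min\emptyset=K+1$.

Each node has a pattern $P(u,F)$. It starts empty at the root. At any other node, it starts as the parent's pattern together with the literal $(f,1-u_f)$, where $f=\min F$. We extend it in two steps.

*Greedy step.* Put $g=e^{\sqrt{\ln K}}$. Suppose that, at some $i<\min F$, more than a fraction $1/g$ of the vectors satisfying the pattern disagree with $u$. Then add $(i,u_i)$, and repeat.

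*Closure step.* For $\ell=0,\dots,n$ in turn, consider the current pattern's positions above $j_\ell$.

- For all disjoint sets $S,A$ of these positions whose union is free at $u|j_\ell$, start a run at level $j_\ell$. Add its requests after the flips $F\cap[j_\ell]$.
- If $j_\ell<\min F$, add the certificates of all patterns on these positions that are excluded at $u|j_\ell$.

Both steps add only literals of $u$ below $\min F$. Round $\ell$ of the closure step adds nothing above $j_\ell$.

The *piece* of a node is the set of vectors that satisfy its pattern and agree with $u$ below $\min F$. The children of $(u,F)$ are the pairs $(u,F\cup\{f\})$, with $J<f<\min F$, whose pieces are nonempty.

Consider the vectors that satisfy $P(u,F)$ and agree with $u$ on $[J]$. Splitting them by their first disagreement with $u$ partitions them into the node's piece and its children's pieces. Therefore
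$$\mathbb 1[h=u]=\mathbb 1[h|J=u|J]\sum_F(-1)^{|F|}[P(u,F)](h). \tag{8}$$

By the greedy step, passing to a child divides the number of satisfying vectors by at least $g$. The depth is thus at most $G=\ln|\mathcal C|/\ln g=O(\sqrt{\ln K})$.

Each greedy step adds at most $g\ln|\mathcal C|$ literals. Suppose all patterns have at most $s$ positions above $j_\ell$. Then round $\ell$ adds $O((s+1)^{d+1}\ln K)$ literals per node. Since $n$ is fixed, induction on $\ell$ gives $|P(u,F)|=K^{o(1)}$.

Consider a run from the closure step along the flips of a node. Its pins and certificates belong to the node's pattern, because the node or an ancestor requested them. That pattern is satisfiable, so the run is not void. If $S=A=\emptyset$, the run cannot fail either: the pattern would then contain both $m$ and its certificate.

Apply (7) with $j=K$, $j'=J$ and $S=A=\emptyset$. By Lemma B.3(a), the total number of nodes is
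$$\lesssim(K/J)^d\sum_{B'}\ \sum_{A'\text{ free at }B'}w_J(A')\le(K/J)^d\sum_{r\le d}(J+1)^{d-r}(J\ln K)^r\lesssim K^d. \tag{9}$$

### 2) Rewriting the patterns

At stage $\ell$, consider a node with $F\subseteq(j_\ell,K]$, and let $B=u|j_\ell$. We maintain an identity
$$[P]=[P|_{[j_\ell]}]\sum c\,[S\cup A\cup R]. \tag{10}$$
In each term, $S$, $A$ and $R$ are disjoint and aligned at $B$, and they use positions of $P$. The set $S\cup A$ is free at $B$, and $|R|\le d-|S|$. We call $S$ the *settled* set. At stage $0$ there is one term, with $c=1$ and all sets empty.

Write $j=j_\ell$, $j'=j_{\ell+1}$ and $B'=u|j'$. Consider any node $(u,F\cup F')$ with $F'\subseteq(j',j]$, possibly empty. Its pattern extends $P(u,F)$ only within $[j]$, so it inherits (10). Let $Y$ be the part of its pattern in $(j',j]$. We absorb $[Y]$ into each term as follows.

1. Run the labelling procedure on $(B,S,A,F')$, and let $A'$ be its output. If it fails, set $A'=\emptyset$ and apply (5) to its excluded pattern. That pattern disagrees with the term only on $S$, so every resulting term loses a position of $S$.
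2. Let $A^\circ$ be the output on $(B,\emptyset,\emptyset,F')$. Expand $[Y]$ by Lemma B.1, and multiply the expansion by the literals of $A^\circ\cup A'$ in $(j',j]$. These literals belong to $Y$, so the identity is preserved. Discard contradictory terms. Each remaining term has at most $6d$ literals.
3. Align at $B'$: replace each literal that agrees with $z_{B'}$ by one minus its opposite, and expand. This leaves $A^\circ$ and $A'$ intact.
4. While all positions of $S$ remain and the positions outside $A'$ are not free at $B'$, apply (5) to a minimal excluded pattern on those positions.
5. If all positions of $S$ remain and $L\nmid\ell+1$, keep $S$ and $A'$, and let $R'$ consist of the other positions. Otherwise *reset*: apply (5) until the whole set $Q$ of positions is free at $B'$. Take $S'=Q$ if $L\mid\ell+1$, and $S'=S\cap Q$ otherwise. The new label is $Q\setminus S'$, and $R'=\emptyset$.

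The closure step supplies every certificate used, so (10) holds at stage $\ell+1$.

Each stage multiplies a node's total absolute coefficient by $K^{o(1)}$. The last stage ends with a reset, so the final terms have at most $d$ positions. Together with (8) and (9), this proves (1) and (2).

### 3) Bounding the concentration

The *type* of a term records the stages at which it was reset, and its value of $|S|$ at each stage. There are boundedly many types, and we treat each separately.

Let $j_*$ be the level reached by the latest reset, with $j_*=K$ initially. The *mass* of a set of terms is their total absolute coefficient, over all nodes of the current stage. We claim that, for all $B,S,A,I$,
$$\operatorname{mass}\{\text{terms with }B,S,A\text{ and }R\supseteq I\}\lesssim\Gamma\,(K/j)^d\,w_j(S\cup A)\,w_{j_*}(I). \tag{11}$$
Here $\Gamma$ starts at one. A reset from level $j$ multiplies it by $\Lambda^C(j_*/j)^{d-|S|}$, and other steps leave it unchanged. The claim is immediate at stage $0$.

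*A step without a reset.* Split $I\subseteq R'$ into its part in $(j',j]$, a part $I_A\subseteq A\setminus A'$, and a part $I_R\subseteq R$. There are $O(1)$ splittings. By (11) and (7), the new mass is
$$\lesssim\Gamma(K/j)^d\,w_j(S)\,w_{j_*}(I_R)\,(j/j')^{d-|S|}\,w_{j'}(A')\,w_j(I_A).$$
Positions in $(j',j]$ have $w_{j_*}$-weight at least one. The display is therefore at most $\Gamma(K/j')^dw_{j'}(S\cup A')w_{j_*}(I)$, as required.

*A step with a reset.* By (11), the old terms with given $B,S,A,R$ have mass
$$\lesssim\Gamma\,(j_*/j)^{d-|S|}\,\Lambda^{2d}\,(K/j')^d\,w_{j'}(S\cup A\cup R). \tag{12}$$
Fix the resulting pair $(B',Q)$. We sum the last factor of (12) over all possible origins $(B,S,A,R,F')$, undoing the operations in reverse order.

- By (6), the possible patterns after operation 3 have total $w_{j'}$-weight $\lesssim w_{j'}(Q)$.
- Each such pattern contains $A^\circ$, for which there are $O(1)$ choices. By (7), this leaves $\lesssim\Lambda^d$ choices of $(B,F')$.
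- Ignoring the pattern's positions in $(j',j]$ increases its weight by at most $\Lambda^{6d}$.
- The positions above $j$ that were lost in operation 3 lie in $\Delta(z_B,z_{B'})$, which is light at level $j'$. Restoring them costs a factor $\lesssim1$.
- Suppose operation 1 failed at level $q$ with pattern $m$. The positions of $m$ in $(q,j]$ lie in $F'\cup\Delta(B,z_{B|q})$, a set of size at most $G+\lambda\Lambda$. So there are $\lesssim\Lambda^{d+1}$ choices for $q$ and the surviving part of $m$. By (6), applied at $B|q$ with $z=z_B$, restoring the lost positions of $S$ costs a factor $\lesssim1$.

The recovered set splits into $S,A,R$ in $O(1)$ ways. The sum is therefore $\lesssim\Lambda^{O(d)}w_{j'}(Q)$, which proves (11).

It remains to bound $\Gamma$. A reset at a stage not divisible by $L$ strictly shrinks $S$. Hence there are at most $(d+1)L$ resets. Writing $S_\ell$ for the settled set at stage $\ell$, we obtain
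$$\Gamma\le\Lambda^{C(d+1)L}\prod_{\ell<n}(j_\ell/j_{\ell+1})^{d-|S_\ell|}.$$

Let $Q$ be the set of positions of a final term of this type. A position that is lost never returns. So each $a\in Q\cap(j_{\ell+1},j_\ell]$ is settled at all stages from $\ell+L$ on. The product of the level ratios over those stages is at least $a/(\Lambda^LJ)$, even if there are none. Thus
$$\Gamma\le\Lambda^{O_d(L)}(K/J)^d\,w_J(Q).$$
Finally, $\Lambda^{O_d(L)}\lesssim K^{O_d(1/L)}$. Substituting into (11) at stage $n$, summing over types, and taking $L$ large proves (3). ∎

## Appendix E: Proof of Theorem III.2

We first choose a random set $E\subseteq[K]$ with $|E|\le M$, whose law does not depend on the inputs. For a pattern $p$, let $e(p)$ be the probability that $E$ contains its positions. For each regular trace class, we give an expansion $\mathbb 1[h=u]=\sum_pc_u(p)[p](h)$ such that
$$\sum_{u,p}|c_u(p)|\lesssim K^d,\qquad \max_h\sum_{u,p}\frac{|c_u(p)|\,[p](h)}{e(p)}\lesssim\max\{1,K/M\}^{2d}. \tag{13}$$

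*Case $K\le M$.* Take $E=[K]$ and the trivial expansion.

*Case $K>M\ge2d+2$.* Let $J$ be the largest level not exceeding $M/2$, and use (1). Let $E$ consist of $[J]$ and $M-J$ independent draws from $(J,K]$, with probabilities proportional to $1/a$.

Form $d$ disjoint groups of at least $J/(2d)$ draws each. A group hits a given position $a$ with probability at least $J/(4da\ln K)$. Thus $\Pr(Q\subseteq E)\gtrsim w_J(Q)$ whenever $|Q|\le d$. By (3) and regularity, the second sum in (13) is
$$\lesssim(K/J)^{2d}\sum_{Q\subseteq\Delta(h,z_{h|J}),\ |Q|\le d}w_J(Q)\lesssim(K/M)^{2d}.$$

*Case $d\le M<2d+2$.* Use (1) with $J=1$. Since $\mathcal C$ misses a pattern on any $d+1$ positions, the expansion behind (5) reduces every term to at most $d$ literals at constant cost. Let $E$ be a uniform $d$-subset of $[K]$. Then $e(p)\ge K^{-d}$, and (2) gives (13).

Next we choose the weights. For inputs $x$ with a regular trace, put
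$$r_v(x)=\sum_{u,p}|\varphi_{x,u}(v)\,c_u(p)|,$$
and put $r_v(x)=0$ otherwise. Let $\bar r_v=\mathbb E\,r_v(X)$.

Consider the event that the trace is regular, the diameter bound in (F3) holds, and $r_v(X)\le4\bar r_v$. It has probability at least $1/2$. Let $\omega_v$ be its indicator divided by its probability.

For each task, draw $E$ and place distinct samples of the task at the positions in $E$. Fill the other positions with fresh unlabelled draws from $P_X$. The resulting $X\sim P_X^K$ is independent of $E$ and $H$. The statistic
$$\xi(v)=\omega_v(X)\sum_{u,p}\varphi_{X,u}(v)\,c_u(p)\,[p](H(X))\,\frac{\mathbb 1[E\text{ contains the positions of }p]}{e(p)}$$
uses only observed labels, and its mean is $\bar F(v)$. By Cauchy–Schwarz, $\mathbb E\,\xi(v)^2\le16\,\bar r_v\bar s_v$, where
$$\bar s_v=\mathbb E\sum_{u,p}\frac{|\varphi_{X,u}(v)\,c_u(p)|\,[p](H(X))}{e(p)}$$
and non-regular traces contribute zero.

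Let $\hat F$ be the average of $\xi$ over the $N$ tasks. Then
$$\mathbb E\|\hat F-\bar F\|_1\le\frac4{\sqrt N}\Big(\int\bar r_v\,d\nu\int\bar s_v\,d\nu\Big)^{1/2},$$
and (13) gives (4). ∎

## Appendix F: Proofs of Theorems IV.1 and IV.2

Here $\lesssim$ hides a factor $N^{o(1)}$. In both proofs, we estimate an $L^1$-valued function of $\pi$. We then output an admissible environment whose value is closest to the estimate, up to $1/N$. This at most doubles the error and adds $1/N$.

**Smooth environments.** Let $K$ be the largest power of two not exceeding
$$\min\{(NM^{2d})^{1/(3d+2\alpha)},\,N^{1/(d+2\alpha)}\}.$$
Then $\sigma(K)\le K^{-\alpha}$.

Take $\nu=\pi_0$. Let $\varphi_{x,u}$ be the density of $\pi_0$ conditioned on $\{h:h(x)=u\}$, or zero if this set is null. For almost every $(x,v)$, the quantity $\mathbb E_H\varphi_{x,H(x)}(v)$ is the average of $f$ over the hypotheses that agree with $v$ on $x$. The properties of $\omega_v$ therefore give $|\bar F(v)-f(v)|\le L_0\eta_K^\alpha$. By (4), $\mathbb E\|\hat F-f\|_1\lesssim K^{-\alpha}$. ∎

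**Arbitrary environments.** Let $K_*$ be the largest power of two not exceeding
$$\min\{(NM^{2d})^{1/(3d)},\,N^{1/\max\{d,2\}}\}.$$
Then $\sigma(K)/K\le1/K_*$ for all $1\le K\le K_*$.

Call a map $\Phi:\mathcal H\to L^1(\nu)$ *$(b,\kappa)$-bounded* if it has norm at most $b$ and is $\kappa$-Lipschitz. Let $\Phi_0(h)$ be the direct sum, over $j=1,2,4,\dots,K_*$, of $1/j$ times the law of $j$ samples labelled by $h$. This map is $(2,O(\ln N))$-bounded. As in [9], chaining gives
$$\mathcal W(\pi,\pi')\lesssim\Big\|\int\Phi_0\,d(\pi-\pi')\Big\|_1+\frac1{K_*}. \tag{14}$$
To see this, draw $K_*$ inputs. With probability at least $1/2$, every dyadic prefix of length $j$ partitions $\mathcal H$ into sets of diameter at most $\eta_j$. Telescope a 1-Lipschitz function along representatives of these nested sets. The increment at length $j$ is at most $2\eta_j$ and depends only on the first $j$ labels. The remainder is at most $\eta_{K_*}$. Averaging over such inputs proves (14).

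Given a $(b,\kappa)$-bounded $\Phi$, apply Theorem III.2 with $\varphi_{x,u}=\Phi(h_{x,u})$, where $h_{x,u}$ is a fixed hypothesis with trace $u$. This estimates $\int\bar\Phi\,d\pi$ with error $\lesssim b\,\sigma(K)$, where
$$\bar\Phi(h)(v)=\mathbb E\big[\omega_v(X)\,\Phi(h_{X,h(X)})(v)\big].$$

The residual $\Phi-\bar\Phi$ is $(2\kappa\eta_K,\ \kappa(1+4K\eta_K))$-bounded. The norm bound follows from the properties of $\omega_v$. For the Lipschitz bound, inputs on which $h$ and $h'$ agree contribute at most $\kappa\rho(h,h')$. The other inputs have probability at most $K\rho(h,h')$, and each contributes at most $4\kappa\eta_K$.

Apply this construction repeatedly to the residual, at powers of two $K_1<\dots<K_I=K_*$. Choose them so that $K_1=e^{\Theta(\sqrt{\ln N})}$, consecutive ratios are $e^{O(\sqrt{\ln N})}$, and $I=O(\sqrt{\ln N})$.

All Lipschitz constants are then $(\ln N)^{O(I)}\lesssim1$. The map treated at step $i$ has norm $\lesssim1/K_i$, and the last residual has norm $\lesssim1/K_*$. Summing the estimates, we estimate $\int\Phi_0\,d\pi$ with expected error
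$$\lesssim\sum_i\frac{\sigma(K_i)}{K_i}+\frac1{K_*}\lesssim\frac1{K_*}.$$
Now apply (14). ∎

## Appendix G: Proof of Theorem V.1

We use Assouad's method [20]. Let $k$ be a multiple of four, and tile $[1/4,3/4]^d$ by $(k/2)^d$ cubes of side $1/k$. Let $\psi_a(\theta)=\prod_i\sin(2\pi k\theta_i)$ on cube $a$, and let it be zero elsewhere. For signs $s_a$ and $\gamma\le1/2$, set
$$f_s=1+\gamma\sum_as_a\psi_a .$$
Every signed sum of the $\psi_a$ is bounded by one and is $2\pi dk$-Lipschitz for $\rho$. Hence $f_s$ is a density, and it is $(L_0,\alpha)$-Hölder when $\gamma\le L_0k^{-\alpha}/(2\pi d)$.

Give the estimator $M$ uniform inputs on *each* of the $d$ lines, which can only help it. The labels reveal which box of the induced grid contains $\theta$. Consider two sign vectors that differ at one cube. Bounding KL divergence by $\chi^2$ divergence, the per-task divergence is at most
$$8\gamma^2\prod_{i=1}^d\mathbb E\sum_{I}\frac{(\int_I\phi_i)^2}{|I|}.$$
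Here $\phi_i$ is one period of the sine, and $I$ ranges over the grid intervals of line $i$.

By Cauchy–Schwarz, each sum is at most $1/k$.

For a second bound, note that $|\int_I\phi_i|\le\min\{|I|,1/k\}$. The integral vanishes unless an endpoint of $I$ lies in the support of $\phi_i$. The other endpoint is $0$, $1$, or another sample. Each expectation is therefore at most
$$\frac Mk\Big(\frac8{k^2}+2M\int_0^1\frac{\min\{y,1/k\}^2}{y}\,dy\Big)\le\frac{9M^2\ln(ek)}{k^3}.$$

Consequently, the divergence for $N$ tasks is at most $1/2$ whenever
$$16N\gamma^2\min\big\{k^{-1},\ 9M^2k^{-3}\ln(ek)\big\}^d\le1. \tag{15}$$

We have $\int\psi_af_s\,d\pi_0=s_a\gamma(2k)^{-d}$. Under (15), Pinsker's inequality shows that any estimate of this number has expected error at least $\gamma(2k)^{-d}/2$, averaged over uniform signs. The errors, summed over the cubes, thus have expectation at least $\gamma4^{-d}/2$. Testing against signed sums of the $\psi_a$ gives total variation risk $\Omega(\gamma)$ and Wasserstein risk $\Omega(\gamma/k)$.

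Take $\gamma=ck^{-\alpha}$ with $c$ small, and take $k$ to be the smallest multiple of four that is at least
$$\min\big\{(NM^{2d}\ln^dN)^{1/(3d+2\alpha)},\ N^{1/(d+2\alpha)}\big\}.$$
Then (15) holds, which proves the first bound. The same choice with $\alpha=0$ proves the second bound, with $N^{-1/d}$ as its last term. Finally, $k=4$ and $\gamma=c/\sqrt N$ give the term $N^{-1/2}$. ∎
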